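# A Short Proof of Sample Average Convergence for Robust Decision Making over a General Utility Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Bansal and Mehrotra maximize the worst-case expected utility over a set of increasing utility functions by solving a Sample Average Approximation (SAA) of a Lagrangian dual problem. We give a short proof of their main result, the convergence of this approximation, after correcting two misprints in its formulation. The assumptions are theirs: a compact decision set, finitely many scenarios that depend continuously on the decision, absolutely continuous bounds on the utility, and a Slater condition. Under these assumptions the optimal values and solutions converge almost surely. The convergence is exponentially fast in probability if, in addition, the bounds are Lipschitz and the constraint functions are bounded. Their assumption of a unique optimal solution is not needed. Two pointwise inequalities reduce both statements to finitely many scalar sample averages, so the only probabilistic tools required are the strong law of large numbers and Hoeffding's inequality.

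**Key Words:** Expected Utility, Distributionally Robust Optimization, Sample Average Approximation, Slater Condition, Exponential Convergence

## 1 Introduction

Expected utility theory ranks random outcomes by means of a utility function, but an assessment of a decision maker seldom determines this function completely. One response is to retain a set $\mathfrak U$ of utility functions that agree with the assessment and to solve

$$\max_{x\in\mathcal X}\ \min_{u\in\mathfrak U}\ \mathbb E[u(\xi(x))], \tag{RVM}$$

where $\xi(x)$ is the random outcome of the decision $x$ (Armbruster and Delage (2015); Hu and Mehrotra (2015)). Hu, Bansal and Mehrotra (2015) study (RVM) for increasing utilities that need not be concave. They dualize the inner problem and replace the resulting integral by a sample average. Their main result is that this approximation converges almost surely (their Theorem 5.2) and, under further assumptions, at an exponential rate (their Theorem 5.3).

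The analysis has two difficulties. The Lagrange multipliers range over an unbounded set, and the sample objective is neither concave nor continuous in $x$. Hu et al. (2015) first bound the true multipliers by a case analysis (their Lemma G.1). They transfer this bound to the sample problem for each fixed $x$ through a consistency theorem for convex stochastic programs, and then argue that the transfer is uniform in $x$ (their Appendix H). They next apply a uniform law of large numbers and a second consistency theorem. Finally, they obtain the rate from a theorem of Dai et al. (2000), which requires a unique solution.

The present paper shortens this argument in three ways: (i) we bound the dual *integrand* by using two perturbations of the Slater point, which controls the true and the sample multipliers for all $x$ at once; (ii) we replace uniform convergence by one explicit upper envelope; (iii) we deduce almost sure and exponential convergence from the same finite list of inequalities for sample averages, without assuming uniqueness. We use no lemma of Hu et al. (2015) and none of the four general convergence theorems that they quote.

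### 1.1 Literature Review on Sample Average Approximation

Shapiro and Ahmed (2004) studied duality and SAA for minimax problems whose distribution set is defined by measure bounds and moment constraints, in a convex setting. Hu et al. (2015) treat the nonconvex utility model. Theirs is the closest earlier work, and it contains the only earlier proof of the theorem that we know.

General results on consistency and exponential convergence are given by Dai et al. (2000), Shapiro et al. (2009) and Xu (2010). Nguyen et al. (2026) obtain rates for discontinuous bounded objectives through empirical process theory. To apply a uniform convergence result to the present problem, one must still restrict the multipliers first. Li (2026) makes such a restriction for a different ambiguity set, a $\phi$-divergence ball. Wu et al. (2023) use a Slater condition and Hoffman's lemma to analyze a different approximation, by piecewise linear utilities.

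The ideas behind our two main lemmas are classical. Bounding multipliers by evaluating the Lagrangian at a Slater point goes back to Uzawa (1958); see also Nedić and Ozdaglar (2009). Covering a compact set by local upper envelopes, and comparing with a single optimal point, is the method of Wald (1949). Finite covers also underlie the usual proofs of uniform laws and their exponential versions. Our contribution is to apply the Slater bound before integrating, with two clipped densities that handle the free multiplier. The rest of the proof then needs only Wald's one-sided argument, which we write out in full.

### 1.2 Organization of this paper

Section 2 describes the model, the assumptions and the approximation. Section 3 states and proves the convergence theorem, and Section 4 concludes. Appendix A states the known results that we use. Appendices B and C relate the dual problem to (RVM) and its SAA to a mixed-integer program. These two appendices are not used in the convergence proof.

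## 2 Utility Set, Lagrangian Dual and Sample Average Approximation

Let $\Theta=[\theta_1,\theta_2]$ with $\theta_1<\theta_2$. For $x\in\mathcal X\subseteq\mathbb R^n$, the outcome $\xi(x)$ equals $\xi_k(x)\in\Theta$ with probability $p_k$, $k=1,\dots,K$. The function

$$\varphi^0_x(t):=\sum_{k=1}^K p_k\mathbf 1\{\xi_k(x)\ge t\},\qquad t\in\mathbb R,$$

is nonincreasing and left-continuous, with values in $[0,1]$.

Write $G\preceq H$ if $G(t)-G(s)\le H(t)-H(s)$ for all $s<t$ in $\Theta$, and $G\prec H$ if all these inequalities are strict. Let $G_1,G_2$ be nondecreasing right-continuous functions that vanish at $\theta_1$. Let $\varphi^1,\dots,\varphi^M:\Theta\to\mathbb R$ be Lebesgue integrable. The utility set $\mathfrak U$ consists of the functions $u$ with

$$u(\theta_1)=0,\quad u(\theta_2)=1,\quad G_1\preceq u\preceq G_2,\quad \int_\Theta\varphi^i\,du\le c_i\quad(i=1,\dots,M),$$

where the integrals are understood to exist and be finite. For such $u$ we have $\mathbb E[u(\xi(x))]=\int_\Theta\varphi_x^0\,du$. We keep the assumptions of Hu et al. (2015) and their numbering.

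- **(A1)** Some $\hat u\in\mathfrak U$ satisfies $G_1\prec\hat u\prec G_2$ and $\int_\Theta\varphi^i\,d\hat u<c_i$ for $i=1,\dots,M$.
- **(A2)** $G_1$ and $G_2$ are absolutely continuous.
- **(A3)** $\mathcal X$ is nonempty and compact.
- **(A4)** Each $\xi_k$ is continuous on $\mathcal X$.
- **(A5)** $G_1$ and $G_2$ are Lipschitz, and $\varphi^1,\dots,\varphi^M$ are bounded.

Note that (A5) implies (A2). From now on (A1) and (A2) are in force.

Let $P$ be the uniform distribution on $\Theta$, and let $\zeta_1,\zeta_2,\dots$ be independent samples from $P$. We write

$$Pf:=\int_\Theta f\,dP,\qquad P_Nf:=\frac1N\sum_{j=1}^N f(\zeta_j).$$

The increments of $\hat u$ lie between those of $G_1$ and $G_2$, so $\hat u$ is absolutely continuous. Let $g_1,\hat g,g_2$ be the densities of $G_1,\hat u,G_2$ with respect to $P$. After a change on a null set, which almost surely contains no sample, they are finite everywhere and satisfy

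$$0\le g_1\le\hat g\le g_2,\qquad Pg_1<P\hat g=1<Pg_2,\qquad P(\hat g\varphi^i)<c_i\quad (i=1,\dots,M). \tag{2.1}$$

Each $\hat g\varphi^i$ is integrable. Under (A5) we take all three densities to be bounded.

Put $a(t):=(1,\varphi^1(t),\dots,\varphi^M(t))$ and $c:=(1,c_1,\dots,c_M)$. The multiplier $\lambda=(\lambda_0,\dots,\lambda_M)$ ranges over $\Lambda:=\mathbb R\times\mathbb R_+^M$. We use the $\ell_1$ norm throughout, so that $|v^Tw|\le\|v\|\|w\|$. With $[s]_\pm:=\max\{\pm s,0\}$, let

$$\sigma_t(s):=g_1(t)[s]_+-g_2(t)[s]_-=\min\{ws\mid g_1(t)\le w\le g_2(t)\}. \tag{2.2}$$

This function is continuous and nondecreasing in $s$. For $z=(x,\lambda)\in\mathcal X\times\Lambda$, the dual integrand is

$$\Psi_z(t):=\sigma_t\big(\varphi^0_x(t)+\lambda^Ta(t)\big)-\lambda^Tc.$$

The Lagrangian dual form of (RVM) and its SAA are

$$y^*:=\sup_{z\in\mathcal X\times\Lambda}\psi(z),\qquad \psi(z):=P\Psi_z, \tag{2.3}$$

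$$y_N:=\sup_{z\in\mathcal X\times\Lambda}\psi_N(z),\qquad \psi_N(z):=P_N\Psi_z. \tag{2.4}$$

These are problems (4.7) and (4.9) of Hu et al. (2015). We denote their sets of optimal solutions by $\mathcal Z^*$ and $\mathcal Z_N$. Choosing $w=\hat g(t)$ in (2.2) gives

$$\Psi_z\le \hat g\,(1+\|\lambda\|\|a\|)+\|\lambda\|\|c\|. \tag{2.5}$$

The right-hand side is integrable, so $\psi$ is well defined, with values in $[-\infty,\infty)$.

**Remark 2.1** Our densities are $g_l=(\theta_2-\theta_1)G_l'$. Formula (4.9) of Hu et al. (2015) omits the factor $\theta_2-\theta_1$, although their proof uses the identity $\psi(z)=P\Psi_z$, which requires it. The factor is necessary. Take $\Theta=[0,2]$, $G_1(t)=t/4$, $G_2(t)=3t/4$ and no auxiliary constraints. Without the factor, the sample objective at $\lambda_0=-s<0$ is at least $s/4$, so it is unbounded for every sample.

## 3 Almost Sure and Exponential Convergence of the Approximation

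Let $d(z,\mathcal B):=\inf_{z'\in\mathcal B}\|z-z'\|$ and $\mathbb D(\mathcal A,\mathcal B):=\sup_{z\in\mathcal A}d(z,\mathcal B)$.

**Theorem 3.1** *Suppose that (A1)–(A4) hold. Then $y^*$ is finite and $\mathcal Z^*$ is nonempty and compact. Moreover:*

1. *Almost surely, $\mathcal Z_N$ is nonempty for all large $N$, $y_N\to y^*$, and $\mathbb D(\mathcal Z_N,\mathcal Z^*)\to0$.*
2. *If (A5) also holds, then for every $\epsilon>0$ there are $\alpha,\beta>0$ with the following property. For every $N\ge1$, outside an event of probability at most $\alpha e^{-\beta N}$, the set $\mathcal Z_N$ is nonempty and*

$$|y_N-y^*|<\epsilon,\qquad \mathbb D(\mathcal Z_N,\mathcal Z^*)\le\epsilon,\qquad \psi(z)>y^*-\epsilon\ \text{ for all } z\in\mathcal Z_N .$$

Part 1 gives Theorem 5.2 of Hu et al. (2015), and part 2 gives their Theorem 5.3 without the uniqueness assumption. The event in their Theorem 5.3 is printed as $\psi(z_N)-y^*\le\epsilon$, where $z_N\in\mathcal Z_N$. This inequality always holds, so its right-hand side must be read as $-\epsilon$. Their accompanying text describes the result as convergence of $y_N$. Part 2 covers both readings.

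The proof uses three lemmas. The first contains all the probability that is needed.

### 3.1 Reduction to Finitely Many Sample Averages

A *test* is an inequality $P_Nf<b$ such that $P[f]_+<\infty$ and $Pf<b$. Here the measurable function $f:\Theta\to\mathbb R$ and the number $b$ depend neither on $N$ nor on the sample. When (A5) is assumed, we also require $f$ to be bounded.

We say that a statement holds *typically* if there is a finite list of tests such that, for every $N$, the statement is true for every sample that passes these tests. By joining lists, finitely many statements that hold typically also hold typically together.

**Lemma 3.2** *A statement that holds typically is almost surely true for all large $N$. Under (A5), there are $\alpha,\beta>0$ such that, for every $N\ge 1$, it is true outside an event of probability at most $\alpha e^{-\beta N}$.*

*Proof:* Consider one test $P_Nf<b$. For large $R$, the integrable function $\max\{f,-R\}$ still has mean less than $b$. By the strong law of large numbers applied to this function, the test is almost surely passed for all large $N$. If $|f|\le B$ with $B>0$, Hoeffding's inequality bounds the probability of failing it by $\exp\big(-N(b-Pf)^2/(2B^2)\big)$. A union bound over the finite list completes the proof. $\square$

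### 3.2 A Uniform Bound on the Multipliers

**Lemma 3.3** *Under (A1) and (A2), there is $\gamma>0$ such that*

$$\psi(x,\lambda)\le2-\gamma\|\lambda\|\qquad\text{for all }(x,\lambda)\in\mathcal X\times\Lambda .$$

*Typically, $\psi_N$ satisfies the same bound on all of $\mathcal X\times\Lambda$.*

*Proof:* For $\delta\in(0,1)$, define

$$g^-:=\max\{\hat g-\delta,\ g_1\},\qquad g^+:=\min\{\hat g+\delta,\ g_2\}.$$

Then $g_1\le g^-\le\hat g\le g^+\le g_2$. By (2.1), the sets $\{g_1<\hat g\}$ and $\{\hat g<g_2\}$ have positive measure, so $Pg^-<1<Pg^+<2$. Fix $\delta$ so small that

$$P(g^\pm\varphi^i)\le P(\hat g\varphi^i)+\delta P|\varphi^i|<c_i,\qquad i=1,\dots,M.$$

The integrable functions

$$f_0^-:=g^--1,\qquad f_0^+:=1-g^+,\qquad f_i^\pm:=g^\pm\varphi^i-c_i\quad(i=1,\dots,M)$$

therefore have negative means. Choose $\gamma>0$ such that all these means are less than $-\gamma$.

In (2.2), take $w=g^-(t)$ if $\lambda_0\ge0$ and $w=g^+(t)$ if $\lambda_0<0$. Since $\varphi_x^0\le1$, we obtain, with the corresponding sign,

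$$\Psi_{(x,\lambda)}\le g^\pm+\sum_{i=0}^M|\lambda_i|\,f_i^\pm\qquad\text{on }\Theta. \tag{3.1}$$

Applying $P$ gives the bound for $\psi$. Applying $P_N$ gives the bound for $\psi_N$ whenever the sample passes the $2M+4$ tests $P_Ng^\pm<2$ and $P_Nf_i^\pm<-\gamma$. Under (A5) the functions in these tests are bounded. $\square$

### 3.3 An Upper Envelope for the Integrand

**Lemma 3.4** *Under (A1), (A2) and (A4), the functions $\psi$ and $\psi_N$ are upper semicontinuous on $\mathcal X\times\Lambda$. If $y\in\mathbb R$ and $\psi<y$ on a compact set $\mathcal A\subseteq\mathcal X\times\Lambda$, then typically $\psi_N<y$ on all of $\mathcal A$.*

*Proof:* For $z=(x,\lambda)$ and $r>0$, define

$$F_{z,r}(t):=\sigma_t\big(\varphi_x^0(t-r)+\lambda^Ta(t)+r\|a(t)\|\big)-\lambda^Tc+r\|c\|.$$

Let $V_{z,r}$ be the set of $(x',\lambda')\in\mathcal X\times\Lambda$ such that $\|\lambda'-\lambda\|<r$ and $\xi_k(x')<\xi_k(x)+r$ for all $k$. By (A4), this is a relatively open neighborhood of $z$. On it we have $\varphi^0_{x'}(t)\le\varphi^0_x(t-r)$. Since $\sigma_t$ is nondecreasing,

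$$\Psi_{z'}\le F_{z,r}\quad\text{on }\Theta,\qquad\text{for all }z'\in V_{z,r}. \tag{3.2}$$

As $r\downarrow0$, the function $F_{z,r}$ decreases to $\Psi_z$ at every point, because $\varphi_x^0$ is left-continuous and $\sigma_t$ is continuous. Also, $F_{z,r}$ has the integrable upper bound in (2.5), with $\|\lambda\|+r$ in place of $\|\lambda\|$. Monotone convergence gives

$$PF_{z,r}\downarrow\psi(z),\qquad P_NF_{z,r}\downarrow\psi_N(z).$$

Together with (3.2), this proves that both functions are upper semicontinuous.

For each $z\in\mathcal A$, choose $r=r(z)$ with $PF_{z,r}<y$. Finitely many of the sets $V_{z,r(z)}$ cover $\mathcal A$. By (3.2), the corresponding tests $P_NF_{z,r(z)}<y$ imply that $\psi_N<y$ on $\mathcal A$. Under (A5) each $F_{z,r}$ is bounded. $\square$

### 3.4 Convergence of Optimal Values and Solutions

*Proof:* (Theorem 3.1) Take $\gamma$ from Lemma 3.3 and consider the compact set

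$$\mathcal C:=\mathcal X\times\{\lambda\in\Lambda\mid\|\lambda\|\le2/\gamma\}.$$

Since $\Psi_{(x,0)}\ge0$, both $\psi$ and $\psi_N$ are nonnegative at the points $(x,0)\in\mathcal C$. By Lemma 3.3, $\psi$ is negative outside $\mathcal C$, and typically so is $\psi_N$. Upper semicontinuity now shows that $\mathcal Z^*$ is a nonempty compact subset of $\mathcal C$, that $0\le y^*\le2$, and that typically

$$\emptyset\ne\mathcal Z_N\subseteq\mathcal C. \tag{3.3}$$

Let $\epsilon>0$, and let $V$ be a relatively open subset of $\mathcal X\times\Lambda$ that contains $\mathcal Z^*$. If the compact set $\mathcal C\setminus V$ is nonempty, then $\psi$ attains a maximum on it, and this maximum is less than $y^*$. Hence we can choose $y\in(y^*-\epsilon,y^*)$ such that $\psi<y$ on $\mathcal C\setminus V$. Fix $z^*\in\mathcal Z^*$. Typically,

$$\psi_N<y^*+\epsilon\ \text{ on }\mathcal C,\qquad \psi_N<y\ \text{ on }\mathcal C\setminus V,\qquad \psi_N(z^*)>y. \tag{3.4}$$

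The first two statements follow from Lemma 3.4. The third is the single test $P_N(-\Psi_{z^*})<-y$. Here $\Psi_{z^*}$ is integrable because its mean $y^*$ is finite, and it is bounded under (A5). From (3.3) and (3.4) we conclude that typically

$$|y_N-y^*|<\epsilon\qquad\text{and}\qquad\emptyset\ne\mathcal Z_N\subseteq V. \tag{3.5}$$

For part 1, apply Lemma 3.2 to (3.5) with $V=\{z\mid d(z,\mathcal Z^*)<\epsilon\}$, for $\epsilon=1,\frac12,\frac13,\dots$.

For part 2, note that $\psi$ is continuous under (A5). Indeed, if $z_m\to z=(x,\lambda)$, then the functions $\Psi_{z_m}$ are uniformly bounded and converge to $\Psi_z$ outside the null set $\{\xi_1(x),\dots,\xi_K(x)\}$. Thus

$$V=\{z\mid d(z,\mathcal Z^*)<\epsilon,\ \psi(z)>y^*-\epsilon\}$$

is relatively open and contains $\mathcal Z^*$. Apply Lemma 3.2 to (3.5) with this $V$. $\square$

**Remark 3.5** Appendix H of Hu et al. (2015) uses constants $\kappa_1<1<\kappa_2$ with $G_1\preceq\kappa_1\hat u$ and $\kappa_2\hat u\preceq G_2$. Assumption (A1) does not guarantee that they exist. On $\Theta=[0,1]$, the densities $g_1(t)=1-t$, $\hat g(t)=1$ and $g_2(t)=1+t$ give $G_1\prec\hat u\prec G_2$ but admit no such constants. The clipping in Lemma 3.3 avoids this additional requirement.

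## 4 Concluding Remarks

The convergence of the SAA rests on two pointwise inequalities. Inequality (3.1) confines the optimal multipliers to a compact set. Its right-hand side does not involve $x$, so no separate argument for uniformity is needed. Inequality (3.2) bounds the sample objective on that compact set by finitely many averages. A lower bound is needed only at one optimal point. The strong law then gives almost sure convergence under (A1)–(A4), and Hoeffding's inequality gives the exponential rate when (A5) is added. As in Hu et al. (2015), the constants $\alpha$ and $\beta$ depend on $\epsilon$ and on the problem data, and are not given explicitly.

## A Known Results

Besides elementary measure theory and compactness, Section 3 uses only the first two results below. The third is used in Appendix B.

**Theorem A.1 (Strong law of large numbers)** *If $P|f|<\infty$, then $P_Nf\to Pf$ almost surely.*

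**Theorem A.2 (Theorem 2 in Hoeffding (1963))** *If $B,s>0$ and $|f|\le B$, then $\Pr\{P_Nf\ge Pf+s\}\le\exp(-Ns^2/(2B^2))$ for all $N\ge1$.*

**Theorem A.3 (Theorem 23.4 in Rockafellar (1970))** *A convex function $v:\mathbb R^m\to(-\infty,\infty]$ that is finite in a neighborhood of a point has a subgradient at that point.*

## B Absence of a Duality Gap

The next statement is Theorem 4.1 of Hu et al. (2015) in the setting of Section 2. It identifies $y^*$ with the optimal value of (RVM). The proof is the standard argument with a perturbation function.

**Proposition B.1** *Under (A1) and (A2), for every $x\in\mathcal X$,*

$$\inf_{u\in\mathfrak U}\mathbb E[u(\xi(x))]=\max_{\lambda\in\Lambda}\psi(x,\lambda).$$

*Proof:* Let $\mathcal D$ be the convex set of measurable $g$ with $g_1\le g\le g_2$ and $P(g\|a\|)<\infty$. For $g\in\mathcal D$, put $b(g):=P(ga)-c\in\mathbb R^{M+1}$. Then

$$\psi(x,\lambda)=\inf_{g\in\mathcal D}\big\{P(g\varphi^0_x)+\lambda^Tb(g)\big\}. \tag{B.1}$$

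The inequality $\le$ follows from (2.2). For the reverse inequality, let $g$ equal a minimizing endpoint in (2.2) on $\{\|a\|\le R\}$ and $\hat g$ elsewhere, and use monotone convergence as $R\to\infty$.

Define the nonnegative convex function

$$v(q):=\inf\{P(g\varphi_x^0)\mid g\in\mathcal D,\ b_0(g)=q_0,\ b_i(g)\le q_i\ (i=1,\dots,M)\}.$$

The primal value is $v(0)$, and (B.1) gives $\psi(x,\lambda)\le v(0)$ for all $\lambda\in\Lambda$. Convex combinations of the densities $g^-$ and $g^+$ from Lemma 3.3 show that $v$ is finite near $0$. Let $-\lambda$ be a subgradient of $v$ at $0$. Since $v$ is nonincreasing in $q_1,\dots,q_M$, we have $\lambda\in\Lambda$. For every $g\in\mathcal D$,

$$P(g\varphi_x^0)\ge v(b(g))\ge v(0)-\lambda^Tb(g).$$

By (B.1), $\psi(x,\lambda)\ge v(0)$. $\square$

## C The Mixed-Integer Formulation

The next statement gives Theorem 4.2 of Hu et al. (2015). The telescoping constraint is theirs and is of the type studied by Luedtke et al. (2010).

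**Proposition C.1** *In the setting of Section 2, suppose that the sample is labeled so that $\zeta_1>\dots>\zeta_N$, and put $\zeta_{N+1}:=\theta_1$. For each $(x,\lambda)\in\mathcal X\times\Lambda$, the value $\psi_N(x,\lambda)$ is the maximum of*

$$\frac1N\sum_{j=1}^N\big(g_1(\zeta_j)s_j^1-g_2(\zeta_j)s_j^2\big)-\lambda^Tc$$

*over $s^1,s^2\in\mathbb R_+^N$ and $r\in\{0,1\}^{K\times N}$, subject to*

$$r_{k,1}\ge\dots\ge r_{k,N},\qquad \xi_k(x)+\sum_{j=1}^N(\zeta_j-\zeta_{j+1})r_{k,j}\ge\zeta_1\qquad(k=1,\dots,K), \tag{C.1}$$

$$s_j^1-s_j^2\le\sum_{k=1}^Kp_k(1-r_{k,j})+\lambda^Ta(\zeta_j)\qquad(j=1,\dots,N). \tag{C.2}$$

*Proof:* A nonincreasing binary row consists of $m$ ones followed by zeros, where $0\le m\le N$. For such a row, the second condition in (C.1) telescopes to $\xi_k(x)\ge\zeta_{m+1}$. Hence the componentwise smallest solution of (C.1) is $r_{k,j}=\mathbf 1\{\xi_k(x)<\zeta_j\}$. This choice maximizes all the right-hand sides of (C.2) at once, and gives them the values $d_j:=\varphi^0_x(\zeta_j)+\lambda^Ta(\zeta_j)$.

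For any feasible point and any $w\in[g_1(\zeta_j),g_2(\zeta_j)]$,

$$g_1(\zeta_j)s_j^1-g_2(\zeta_j)s_j^2\le w(s^1_j-s^2_j)\le wd_j.$$

By (2.2), the left-hand side is at most $\sigma_{\zeta_j}(d_j)$. Equality holds for $s_j^1=[d_j]_+$ and $s_j^2=[d_j]_-$. Averaging over $j$ proves the claim. $\square$
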